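# Interference Pricing for Multicell Beamforming: Convergence for Every Channel and Tight Iteration Complexity at Fixed Network Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study weighted sum-rate maximization in a cellular downlink with multi-antenna base stations and $n$ single-antenna users. Escudero Garzás, Hong, Garcia and García-Armada stated that their randomized interference pricing mechanism converges with probability 1 to a KKT point. We give a four-user network and an initial point for which this fails for all small or diminishing step sizes. We then replace their shadow price update by a trade of power inside each cell. The new mechanism has no step size, and its iterates are feasible and of rank at most 1. With a suitable fee on beam rotation, they converge with probability 1 to a KKT point, for every channel. With or without the fee, the expected number of iterations at which a scale-invariant KKT residual exceeds $\epsilon\le1$ is at most $\ln(3+\mathrm{SNR})\min\{900n^2/\epsilon^2,\,2^{O(n^2)}/\epsilon\}$. For each fixed $n\ge3$, a matching lower bound shows that the worst-case complexity of the mechanism is $\Theta(\log(\mathrm{SNR})/\epsilon)$. With one user per cell, both bounds hold for the classical randomized pricing algorithm itself.**

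***Index Terms*—Coordinated beamforming, interference equilibrium, iteration complexity, near-critical values, non-convex optimization.**

## I. Introduction

When neighboring cells share a frequency band, their downlink rates are limited by the interference they cause each other. Base stations (BSs) with several antennas can reduce it by coordinating their linear beamformers, without sharing user data. The usual design criterion is weighted sum-rate maximization (WSRM). This problem is NP-hard [2], so practical algorithms aim at its Karush-Kuhn-Tucker (KKT) points.

Interference is an externality, and pricing is a decentralized way to account for it. Each user announces its marginal loss per unit of interference, and each transmitter maximizes its rate minus its payments [3]. Escudero Garzás *et al.* [1] applied this idea to cells with several users. One random user responds to the prices at each iteration, and a shadow price, adjusted by a dual gradient step, enforces the power budget of the BS. Their main result [1, Theorem 1] states that the transmit covariances converge with probability 1 to a KKT point of the rank-relaxed problem. It gives no rate, although each iteration costs a round of backhaul messages.

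In this paper we show that this statement requires a change in the mechanism. We prove it, with a rate, for a mechanism in which the users of a cell trade power. We also determine the worst-case number of price exchanges of that mechanism, up to a factor that depends only on the number of users.

Section II reviews earlier work and Section III gives the model. Section IV presents the mechanism and the main theorems, and Section V computes its rank-1 update. Section VI describes two worst-case networks, and Section VII concludes. The longer proofs are in the appendices.

## II. Literature Review and Summary of Contributions

Interference prices were introduced in [3], and monotonic convergence of sequential pricing was shown in [4]. Later work treated pricing as successive convex approximation and extended it to multicell networks and parallel updates, often with proximal terms [5]–[7]. The weighted MMSE (WMMSE) algorithm [8] and the interference-conjugate transform [9] use the same prices with other surrogates. For the iterates, these works guarantee that limit points are stationary.

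Convergence rates are more recent. The rates in [10] are local, near a strict local optimum. The closest global result known to us is that of Shao, Ma, Liu and Xu [11]: on the multiuser MISO downlink, WMMSE and related methods find an $\epsilon$-near stationary point in $O(1/\epsilon^2)$ iterations. Their analysis uses a Lipschitz constant proportional to the SNR.

In general optimization, convergence of the whole sequence is obtained from the Łojasiewicz inequality [12], for deterministic [13] and randomized [14] methods. Josz [15] deduced that, for a fixed definable function with bounded gradient trajectories, the smallest gradient norm along the gradient method decays as $o(1/t)$. These results tie the gain of each step to its length, which a pricing response does not do. Their constants also depend on the function, and hence here on the channels. We use the Łojasiewicz argument for convergence. For bounds that are uniform in the channels, we adapt Yomdin's estimate of near-critical values [16] to a logarithmic metric.

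The proposed Interference Pricing with Power Trading (IPPT) mechanism has the following properties.

i) *Convergence.* With the fee rule (7), the covariances converge with probability 1 to a KKT point, with no genericity or rank assumption on the channels (Theorem 1).

ii) *Speed.* For fixed $n$, the expected number of iterations with residual above $\epsilon$ is $O(\log(\mathrm{SNR})/\epsilon)$, uniformly in the channels, the weights and the number of antennas. The constant is $2^{O(n^2)}$. A second bound, of order $\log(\mathrm{SNR})/\epsilon^2$, is quadratic in $n$ (Theorem 2).

iii) *Tightness.* For fixed $n\ge3$, the first bound cannot be improved for this mechanism (Theorem 3).

iv) *Signaling.* As in [1], prices are sent to one BS per iteration. That BS performs one scalar root search, which needs no messages.

*Notation:* $\mathbf I$ is the identity matrix, $\mathbf X\succeq0$ means positive semidefinite, and $[x]^+=\max\{x,0\}$. Rates are in nats.

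## III. System Model and Problem Formulation

There are $M$ BSs with $K$ antennas each and $n$ single-antenna users. BS $m$ serves a nonempty set $\mathcal N_m$, and $m(k)$ is the BS of user $k$. The channel $\mathbf h_{m,k}\in\mathbb C^K$ from BS $m$ to user $k$ is scaled so that all power budgets and noise variances equal 1. We write $\mathbf h_k=\mathbf h_{m(k),k}$.

After discarding users that cannot contribute to the objective, we have $\mathbf h_k\neq0$ and weights $\alpha_k>0$, normalized so that $\sum_k\alpha_k=1$. Power sent orthogonally to all $n$ channels of a BS reaches nobody. We therefore restrict each BS to a subspace containing its channels and assume $K\le n$.

For transmit covariances $\mathbf W=(\mathbf W_k)$, the signal, the interference plus noise and the total power at user $k$ are
$$S_k=\mathbf h_k^H\mathbf W_k\mathbf h_k,\qquad I_k=1+\sum_{j\ne k}\mathbf h_{m(j),k}^H\mathbf W_j\mathbf h_{m(j),k},\qquad T_k=S_k+I_k .$$
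The unused power of BS $m$ is $z_m=1-\sum_{k\in\mathcal N_m}\mathrm{Tr}[\mathbf W_k]$. Let $\mathcal F$ be the set where all $\mathbf W_k\succeq0$ and all $z_m\ge0$. Let $\mathcal F_1\subset\mathcal F$ be the subset where $\mathbf W_k=\mathbf w_k\mathbf w_k^H$ for some beamformers $\mathbf w_k$. The problem is
$$\max_{\mathbf W\in\mathcal F_1}\ R(\mathbf W)=\sum_k\alpha_k\ln(T_k/I_k),\tag{WSRM}$$
and (R-WSRM) denotes its relaxation to $\mathcal F$. We measure the SNR by
$$\Gamma=\max_k\sum_m\|\mathbf h_{m,k}\|^2,\qquad L=\ln(3+\Gamma).$$
On $\mathcal F$ we have $1\le I_k\le T_k\le1+\Gamma$ and $0\le R\le L$.

## IV. Pricing and Power Trading Mechanism

### A. Exact and Approximate Interference Equilibria

Let $s_k=\alpha_kS_k/T_k$. The *interference price* of user $k$ is $\pi_k=s_k/I_k$. At these prices, the payoff of user $k$ for a covariance $\mathbf X$ is
$$U_k(\mathbf X)=\alpha_k\ln(I_k+\mathbf h_k^H\mathbf X\mathbf h_k)-\mathrm{Tr}[\mathbf A_k\mathbf X],\qquad \mathbf A_k=\sum_{j\ne k}\pi_j\mathbf h_{m(k),j}\mathbf h_{m(k),j}^H .\tag{1}$$
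The gradient of $R$ in $\mathbf W_k$ and the *shadow price* of BS $m$ are
$$\mathbf D_k=\frac{\alpha_k}{T_k}\mathbf h_k\mathbf h_k^H-\mathbf A_k,\qquad\lambda_m=\sum_{k\in\mathcal N_m}\mathrm{Tr}[\mathbf D_k\mathbf W_k].\tag{2}$$
Since $\sum_k\mathrm{Tr}[\mathbf A_k\mathbf W_k]\le\sum_js_j\le1$, we have $|\lambda_m|\le1$.

A point $\mathbf W\in\mathcal F$ is a KKT point of (R-WSRM) if and only if $\sum_k\mathrm{Tr}[\mathbf D_k(\mathbf Y_k-\mathbf W_k)]\le0$ for all $\mathbf Y\in\mathcal F$. The multipliers of the budgets are then the $\lambda_m$ in (2). Equivalently, no BS can raise the total payoff of its users, which is the interference equilibrium of [1].

*Definition 1:* The *KKT residual* of $\mathbf W\in\mathcal F$ is
$$r(\mathbf W)=\max\Big\{\sum_k\mathrm{Tr}[\mathbf D_k(\mathbf Y_k-\mathbf W_k)]:\ \mathbf Y\in\mathcal F,\ \ \mathbf h_k^H\mathbf Y_k\mathbf h_k\le2T_k\ \ \forall k\Big\}.\tag{3}$$

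This is the first-order gain, in nats, of the best joint deviation that respects the caps. It does not depend on the units of power. Unlike the gradient in the beamformers, it also detects silent users that should be switched on.

*Proposition 1:* Let $\mathbf W,\mathbf Y\in\mathcal F$.

(a) $\sum_k\mathrm{Tr}[\mathbf D_k(\mathbf Y_k-\mathbf W_k)]\le(1+\Gamma)r(\mathbf W)$. Hence $r$ vanishes exactly at the KKT points.

(b) If $r(\mathbf W)\le\min_k\alpha_k/4$, then $\Phi(\mathbf Y)=\sum_k\big(U_k(\mathbf Y_k)-U_k(\mathbf W_k)\big)\le r(\mathbf W)$.

*Proof:* The point $\mathbf W+(\mathbf Y-\mathbf W)/(1+\Gamma)$ satisfies the caps in (3), which gives (a). If $\mathbf Y$ satisfies the caps, (b) follows from concavity. Otherwise, some point of the segment from $\mathbf W$ to $\mathbf Y$ satisfies all the caps, with equality for some $k$. At that point $\Phi\le r(\mathbf W)-\alpha_k(1-\ln2)<0$. Since $\Phi$ is concave and $\Phi(\mathbf W)=0$, we get $\Phi(\mathbf Y)<0$. ■

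### B. The Iterative Mechanism

In [1], the BS of the selected user $k$ keeps a variable $\hat\lambda_m$ and performs
$$\hat\lambda_m\leftarrow[\hat\lambda_m-\rho_tz_m]^+,\qquad\mathbf W_k\leftarrow\arg\max_{\mathbf X\succeq0,\ \mathrm{Tr}[\mathbf X]\le1}U_k(\mathbf X)-\hat\lambda_m\mathrm{Tr}[\mathbf X].\tag{4}$$
We instead let user $k$ buy a fraction $\Delta$ of the power of the other users in its cell. A negative $\Delta$ is a sale.

Start from any $\mathbf W^0\in\mathcal F_1$. At iteration $t\ge0$, a user $k$ is drawn uniformly and independently of the past. With $m=m(k)$ and all quantities evaluated at $\mathbf W^t$, the IPPT mechanism performs these steps.

1) *Information exchange.* BS $m$ collects the scalars $\pi_j$.

2) *Power price.* BS $m$ computes
$$o_k=\sum_{j\in\mathcal N_m\setminus k}\mathrm{Tr}[\mathbf W_j],\qquad \mu_k=\sum_{j\in\mathcal N_m\setminus k}\mathrm{Tr}[\mathbf D_j\mathbf W_j].$$

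3) *Response.* Let $\boldsymbol\Pi$ be the orthogonal projector onto the kernel of $\mathbf W_k$. Using the procedure of Section V, BS $m$ maximizes
$$V(\mathbf X,\Delta)=U_k(\mathbf X)-U_k(\mathbf W_k)-\mu_k\Delta-\Delta^2-\kappa_t\mathrm{Tr}[\boldsymbol\Pi\mathbf X]\tag{5}$$
subject to
$$\mathbf X\succeq0,\qquad\Delta\le\tfrac12,\qquad\mathrm{Tr}[\mathbf X]+(1-\Delta)o_k\le1.\tag{6}$$

4) *Update.* Set $\mathbf W_k^{t+1}=\mathbf X$ and $\mathbf W_j^{t+1}=(1-\Delta)\mathbf W_j^t$ for $j\in\mathcal N_m\setminus k$. The other cells do not change.

The last term of (5) is a fee on rotating the beam. Fees are *admissible* if $\kappa_t\in[0,s_k]$ and $\kappa_t$ does not depend on future draws. Two examples are $\kappa_t=0$ and
$$\kappa_t=s_k\ \text{ if }S_k\ge1/\ln(t+2),\qquad\kappa_t=0\ \text{ otherwise}.\tag{7}$$
With one user per cell, $o_k=\mu_k=0$, so $\Delta=0$. If also $\kappa_t=0$, IPPT is the classical sequential pricing algorithm in random order, that is, (4) started from $\hat\lambda=0$.

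### C. Convergence and Complexity

We first show that each iteration realizes at least half of the promised gain. Write $d_t=R(\mathbf W^{t+1})-R(\mathbf W^t)$.

*Proposition 2:* Let $(\mathbf X,\Delta)$ solve (5)–(6) with value $V^*$. Let $\ell=\ln\big((I_k+\mathbf h_k^H\mathbf X\mathbf h_k)/T_k\big)$ and $\phi_j=I_j^{t+1}/I_j^t-1$. Then
$$V^*\ge\alpha_k(\ell-1+e^{-\ell})+\Delta^2,\tag{8}$$
$$d_t\ge\tfrac12V^*+\kappa_t\mathrm{Tr}[\boldsymbol\Pi\mathbf X]+\sum_{j\ne k}s_j\big(\phi_j-\ln(1+\phi_j)\big).\tag{9}$$
All terms on the right are nonnegative, so $R(\mathbf W^t)$ never decreases.

*Proof:* See Appendix A. ■

*Theorem 1:* For every network there is $\beta>0$ such that, for every $\mathbf W^0\in\mathcal F_1$, each of the following holds with probability 1.

(a) For admissible fees, the rate and the interference price of each user converge, with error $O(t^{-\beta})$.

(b) For the fees (7), $\|\mathbf W^t-\mathbf W^*\|=O(t^{-\beta})$, where $\mathbf W^*\in\mathcal F_1$ is a KKT point of (R-WSRM).

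The limits and the implied constants may depend on the draws.

*Proof:* See Appendices B and C. ■

The exponent $\beta$ depends on the network. The next bound depends only on $n$, $\Gamma$ and $\epsilon$. It counts all inaccurate iterates, so it also bounds the time to the first accurate one.

*Theorem 2:* There are constants $C_n=2^{O(n^2)}$ such that, for every network with $n$ users, every $\mathbf W^0\in\mathcal F_1$, all admissible fees and all $\epsilon\in(0,1]$,
$$\mathbb E\,\#\{t\ge0:\ r(\mathbf W^t)>\epsilon\}\ \le\ \ln(3+\Gamma)\,\min\Big\{\frac{900n^2}{\epsilon^2},\ \frac{C_n}{\epsilon}\Big\}.$$

*Proof:* See Appendices B and D. ■

The order $1/\epsilon$ is not special to the residual (3). For the Euclidean norm of the projected gradient in the beamformers, defined in Appendix B, the same proof gives the bound $2^{O(n^2)}\sqrt{1+\Gamma}\,L/\epsilon$.

## V. Computing the Rank-1 Response

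We attach a multiplier $\nu>0$ to the budget in (6). The resulting formula for $\mathbf X$ is that of [1, Table I] with a modified cost matrix. Put
$$\mathbf B_\nu=\mathbf A_k+\kappa_t\boldsymbol\Pi+\nu\mathbf I,\qquad a_\nu=\mathbf h_k^H\mathbf B_\nu^{-1}\mathbf h_k,\qquad\mathbf u_\nu=\mathbf B_\nu^{-1}\mathbf h_k/a_\nu .$$
For $\mathbf X\succeq0$ we have $\mathrm{Tr}[\mathbf B_\nu\mathbf X]\ge\mathbf h_k^H\mathbf X\mathbf h_k/a_\nu$, with equality for multiples of $\mathbf u_\nu\mathbf u_\nu^H$. The Lagrangian is therefore maximized by
$$\mathbf X_\nu=[\alpha_ka_\nu-I_k]^+\,\mathbf u_\nu\mathbf u_\nu^H,\qquad\Delta_\nu=\tfrac12\min\{1,\ \nu o_k-\mu_k\}.\tag{10}$$

The excess $E(\nu)=\mathrm{Tr}[\mathbf X_\nu]+(1-\Delta_\nu)o_k-1$ is continuous, nonincreasing, and negative for large $\nu$. If it has a positive root, (10) at that root solves (5)–(6).

Otherwise $E<0$ on $(0,\infty)$, and we take the limit of (10) as $\nu\downarrow0$. The limit exists because $\mathbf X_\nu$ is bounded and, for small $\nu$, rational in $\nu$. It is feasible. It is also optimal, because every feasible point has value at most $V(\mathbf X_\nu,\Delta_\nu)-\nu E(\nu)$. In both cases the response has rank at most 1.

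*Proposition 3:* There is a constant $c_H$, depending only on the channels, such that this response satisfies $\mathrm{Tr}[\mathbf X]\le c_H\,\mathbf h_k^H\mathbf X\mathbf h_k$ whenever $\kappa_t=0$.

*Proof:* It suffices to bound $\mathbf u_\nu$. This vector minimizes $\sum_{j\ne k}\pi_j|\mathbf h_{m,j}^H\mathbf u|^2+\nu\|\mathbf u\|^2$ on the hyperplane $\mathbf h_k^H\mathbf u=1$, which is a single point if $K=1$.

For $K>1$, in affine coordinates $\mathbf y$ on the hyperplane, the problem reads $\min\|\boldsymbol\Omega^{1/2}(\mathbf C\mathbf y-\mathbf c)\|$. Here $\mathbf C$ and $\mathbf c$ depend only on the channels, $\boldsymbol\Omega\succeq0$ is diagonal, and $\mathbf C^H\boldsymbol\Omega\mathbf C$ is invertible. As in [17], Cramer's rule and the Cauchy–Binet formula express the solution as a convex combination of the vectors $\mathbf C_J^{-1}\mathbf c_J$. The index $J$ runs over the row sets with $\mathbf C_J$ square and invertible, and the weights are proportional to $\det\boldsymbol\Omega_J\,|\det\mathbf C_J|^2$. These finitely many vectors do not depend on $\boldsymbol\Omega$. ■

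## VI. Worst-Case Networks

Our first example shows that Theorem 2 has the right dependence on both the accuracy and the SNR.

*Theorem 3:* Let $n\ge3$, $\Gamma\ge24$ and $0<\epsilon\le1/80$. There are a network of $n$ single-antenna links with SNR $\Gamma$, one link per cell, and an initial point with the following property. For every order of updates and all admissible fees,
$$r(\mathbf W^t)>\epsilon\qquad\text{for all }\ t<\frac{\ln(\Gamma/12)}{320\,\epsilon}.$$

*Proof:* See Appendix E. ■

Our second example shows that a small step size does not rescue (4). The gap in [1, Appendix B] is in its last step, which passes from convergent subsequences to the whole sequence. Following [1], we use unit weights in the payoffs here.

*Proposition 4:* There are a network with $M=3$, $K=2$, $n=4$ and a feasible initial point with the following property. Let $\rho_t\ge0$ be deterministic, with $\rho_t\le2\cdot10^{-5}$ for all large $t$. Then (4), with uniformly drawn users, converges to a KKT point with probability 0.

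*Proof:* See Appendix F. ■

## VII. Conclusion

With power trading and a fee on beam rotation, randomized interference pricing converges almost surely to a KKT point for every channel. For a fixed number $n\ge3$ of users, it needs $\Theta(\log(\mathrm{SNR})/\epsilon)$ price exchanges in the worst case. The constant $C_n$ is large, so at moderate accuracy the bound $900n^2L/\epsilon^2$ is the smaller one. We do not know whether $C_n$ can be made polynomial. The lower bound concerns this mechanism and does not exclude faster algorithms of another kind.

## Appendix A: Proof of Proposition 2

Write $V=\alpha_k\ell-\Delta^2+\Lambda$, where $\Lambda$ is affine in $(\mathbf X,\Delta)$ and vanishes at the feasible point $(\mathbf W_k,0)$. The derivative of $V$ at the maximizer, toward that point, is nonpositive:
$$\alpha_k(e^{-\ell}-1)+2\Delta^2-\Lambda\le0.$$
This gives (8).

Let $J_j\in[0,I_j]$ be the interference that the beams of $\mathcal N_m\setminus k$ cause to user $j$. Then
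$$I_j\phi_j=\mathbf h_{m,j}^H(\mathbf X-\mathbf W_k)\mathbf h_{m,j}-\Delta J_j\quad(j\ne k),\qquad I_k\phi_k=-\Delta J_k .$$
Consequently $|\phi_k|\le|\Delta|$, and
$$\sum_js_j\phi_j=\mathrm{Tr}[\mathbf A_k(\mathbf X-\mathbf W_k)]-\Delta\sum_j\pi_jJ_j,\qquad\mu_k=\sum_{j\in\mathcal N_m\setminus k}s_j-\sum_j\pi_jJ_j.\tag{11}$$

We use the bound $\ln(1+\gamma x)\ge\ln(1+\gamma)+\frac{\gamma}{1+\gamma}\ln x$ for $\gamma\ge0$ and $x>0$, known from [18]. We also use $x-x^2\le\ln(1+x)$ for $x\ge-1/2$. Put $s'=\alpha_k\big(1-I_k/(T_ke^{\ell})\big)$. The weighted rate of user $j$ increases by at least

- $-s_j\ln(1+\phi_j)$ if $j\notin\mathcal N_m$;
- $-s_j\big(\Delta+\Delta^2+\ln(1+\phi_j)\big)$ if $j\in\mathcal N_m\setminus k$;
- $\alpha_k\ell-s'\phi_k$ if $j=k$.

Add these bounds, and use (11) and $\sum_{j\ne k}s_j\le1-\alpha_k$. We find that $d_t$ exceeds the last two terms of (9) by at least
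$$V^*+\alpha_k\Delta^2-|s'-s_k|\,|\Delta|.\tag{12}$$
Let $y=1-e^{-|\ell|}$. Since $I_k\le\min\{T_k,T_ke^\ell\}$, we have $|s'-s_k|\le\alpha_ky$. So (12) is at least $V^*-\alpha_ky^2/4$. Finally, $\ell-1+e^{-\ell}\ge y^2/2$, and (8) gives $\alpha_ky^2/4\le V^*/2$. ■

## Appendix B: Consequences of a Small Gain

For $\mathbf W\in\mathcal F_1$, let $g_k\ge0$ be the optimal value of (5)–(6) with the largest fee $\kappa_t=s_k$. Let $g=\sum_kg_k$. By (9), selecting user $k$ gives $d_t\ge g_k/2$ for every admissible fee.

Call iteration $t$ *greedy* if the selected user is the first maximizer of $g_k(\mathbf W^t)$. Given the past, this has probability $1/n$. Thus
$$\mathbb E[d_t\mid\text{past}]\ge\frac{g(\mathbf W^t)}{2n},\qquad\text{and}\qquad d_t\ge\frac{g(\mathbf W^t)}{2n}\ \text{ at greedy iterations}.\tag{13}$$

*Lemma 1:* Let $m=m(k)$, $\lambda=\lambda_m$ and $z=z_m$.

(a) $\lambda\ge-10\sqrt{g_k}$ and $|\lambda|\sqrt z\le10\sqrt{g_k}$.

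(b) If $\mathbf Y\succeq0$, $\mathrm{Tr}[\mathbf Y]\le1$ and $\mathbf h_k^H\mathbf Y\mathbf h_k\le2T_k$, then $\mathrm{Tr}[(\mathbf D_k-\lambda\mathbf I)\mathbf Y]\le11\sqrt{g_k}$.

(c) For $\mathbf y\in\mathbb C^K$, we have $|\mathrm{Re}\,\mathbf y^H(\mathbf D_k-\lambda\mathbf I)\mathbf w_k|\le16\sqrt{g_k}\,\|\mathbf y\|_k$, where
$$\|\mathbf y\|_k^2=\|\mathbf y\|^2+\sum_{j=1}^n\frac{|\mathbf h_{m,j}^H\mathbf y|^2}{1+|\mathbf h_{m,j}^H\mathbf w_k|^2}.$$

*Proof:* Suppose that $\mathbf Z\succeq0$ and the reals $b,\gamma$ satisfy
$$|b|\le\gamma\le\tfrac18,\qquad\mathrm{Tr}[\mathbf Z-\mathbf W_k]\le z+b,\qquad|\mathbf h_k^H(\mathbf Z-\mathbf W_k)\mathbf h_k|\le2\gamma T_k.\tag{14}$$
With $\theta=1/(1+b)\in[8/9,8/7]$, the pair $(\mathbf X,\Delta)=(\theta\mathbf Z,\theta b)$ is feasible. Its relative signal change $x=(\mathbf h_k^H\mathbf X\mathbf h_k-S_k)/T_k$ satisfies $|x|\le3\theta\gamma<1/2$.

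Define $Q=\mathrm{Tr}[\mathbf D_k(\mathbf Z-\mathbf W_k)]-\lambda b-s_k\mathrm{Tr}[\boldsymbol\Pi\mathbf Z]$. From $\ln(1+x)\ge x-x^2$ and $\lambda=\mu_k+\mathrm{Tr}[\mathbf D_k\mathbf W_k]$, we obtain $g_k\ge\theta(Q-10\theta\gamma^2)$. Hence
$$Q\le2g_k+12\gamma^2.\tag{15}$$

(a) Take $\mathbf Z=\mathbf W_k$. If $\lambda<0$, the choice $b=\gamma=|\lambda|/24$ gives $\lambda^2\le96g_k$. If $\lambda\ge0$, the choice $-b=\gamma=\lambda z/24$ gives $\lambda^2z\le96g_k$.

(b) Call the trace $a$, and note that $a\le3$. If $\mathbf h_k^H\mathbf Y\mathbf h_k=0$, the claim follows from (a). Otherwise, assume $a>0$ and put
$$\gamma=\frac a{28},\qquad b=\gamma\mathrm{Tr}[\mathbf Y],\qquad\mathbf G=\mathbf W_k+\gamma\mathbf Y,\qquad\mathbf Z=\frac{\mathbf G\mathbf h_k\mathbf h_k^H\mathbf G}{\mathbf h_k^H\mathbf G\mathbf h_k}.$$
This standard rank-1 extraction satisfies $\mathbf Z\preceq\mathbf G$ and delivers the same signal as $\mathbf G$. So (14) holds, and $\mathrm{Tr}[\mathbf D_k\mathbf Z]\ge\mathrm{Tr}[\mathbf D_k\mathbf G]$. Since $\boldsymbol\Pi\mathbf W_k=0$ and $\mathbf Y^2\preceq\mathbf Y$,
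$$s_k\mathrm{Tr}[\boldsymbol\Pi\mathbf Z]\le\frac{\alpha_kS_k}{T_k}\cdot\frac{\gamma^2\,\mathbf h_k^H\mathbf Y\mathbf h_k}{\mathbf h_k^H\mathbf G\mathbf h_k}\le2\gamma^2 .$$
Now (15) gives $a\gamma\le2g_k+14\gamma^2$, that is, $a^2\le112g_k$.

(c) Scale $\mathbf y$ so that $\|\mathbf y\|_k=1$ and $a=\mathrm{Re}\,\mathbf y^H(\mathbf D_k-\lambda\mathbf I)\mathbf w_k\ge0$. Since $I_j\ge1+|\mathbf h_{m,j}^H\mathbf w_k|^2$ for $j\ne k$, we have $\mathbf y^H\mathbf A_k\mathbf y+\|\mathbf y\|^2\le1$. Also $|\mathbf h_k^H\mathbf y|^2\le T_k$ and $\mathbf w_k^H\mathbf A_k\mathbf w_k\le1$. The Cauchy–Schwarz inequality then gives $a\le3$.

Take $\gamma=a/39$, $\mathbf v=\mathbf w_k+\gamma\mathbf y/3$, $\mathbf Z=\mathbf v\mathbf v^H$ and $b=\mathrm{Tr}[\mathbf Z-\mathbf W_k]$. Then (14) holds and $Q\ge2a\gamma/3-2\gamma^2/9$. By (15), $2a\gamma/3\le2g_k+13\gamma^2$, that is, $a^2\le234g_k$. ■

The objective in (3) equals
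$$\sum_k\mathrm{Tr}[(\mathbf D_k-\lambda_{m(k)}\mathbf I)\mathbf Y_k]-\sum_m\lambda_m\Big(1-\sum_{k\in\mathcal N_m}\mathrm{Tr}[\mathbf Y_k]\Big).$$
Parts (a) and (b) therefore give
$$r(\mathbf W)\le21\sum_k\sqrt{g_k}\le21\sqrt{ng}.\tag{16}$$

Next, lift $\mathbf W$ to the real vector $\mathbf x$ with blocks $\mathbf x_m=\big((\mathbf w_k)_{k\in\mathcal N_m},\sqrt{z_m}\big)$. It lies on a product $\mathcal S$ of unit spheres, and $R$ is an analytic function of $\mathbf x$. Padding each block with zeros, we have $2\lambda_m=\langle\nabla R,\mathbf x_m\rangle$. The *projected gradient* of $R$ on $\mathcal S$ is thus
$$\boldsymbol\omega(\mathbf x)=\nabla R(\mathbf x)-2\sum_m\lambda_m\mathbf x_m .$$
Its components are $2(\mathbf D_k-\lambda_{m(k)}\mathbf I)\mathbf w_k$ and $-2\lambda_m\sqrt{z_m}$.

Let $f_1,\dots,f_N$ be the following real linear forms: the coordinates of $\mathbf x$, and the real and imaginary parts of all $\mathbf h_{m(k),j}^H\mathbf w_k$. Since $K,M\le n$, we have $N=O(n^2)$. Parts (a) and (c), the Cauchy–Schwarz inequality and $2(32^2+20^2)\le54^2$ give
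$$|\langle\boldsymbol\omega(\mathbf x),\mathbf y\rangle|\le54\sqrt g\,\Big(\sum_{i}\frac{f_i(\mathbf y)^2}{1+f_i(\mathbf x)^2}\Big)^{1/2}\qquad\text{for all }\mathbf y.\tag{17}$$
In particular,
$$\|\boldsymbol\omega(\mathbf x)\|\le54\sqrt{(1+n\Gamma)\,g}.\tag{18}$$

## Appendix C: Proof of Theorem 1

We apply the Łojasiewicz inequality [12] to the analytic function $R$ on the compact analytic manifold $\mathcal S$. By compactness, it says that the set $\mathcal V$ of critical values is finite and that
$$\|\boldsymbol\omega(\mathbf x)\|\ge c\,\mathrm{dist}(R(\mathbf x),\mathcal V)^\theta\quad\text{on }\mathcal S$$
for some $c>0$ and $\theta\in(1/2,1)$. Define $\beta>0$ by $1+2\beta=1/(2\theta-1)$.

With probability 1, the greedy iterations have density $1/n$ and every user is selected infinitely often. Fix such a realization. Let $R^\infty=\lim_t R(\mathbf W^t)$ and $E_t=R^\infty-R(\mathbf W^t)$.

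By (13) and (18), at greedy iterations $d_t\ge c'\,\mathrm{dist}(R(\mathbf W^t),\mathcal V)^{2\theta}$ with $c'>0$. Since $d_t\to0$, we get $R^\infty\in\mathcal V$. Hence $E_{t+1}\le E_t-c'E_t^{2\theta}$ at all late greedy iterations. Unless $E_t$ reaches zero, each of them increases $E_t^{1-2\theta}$ by at least $c'(2\theta-1)$. Thus $E_t=O(t^{-1-2\beta})$. The Cauchy–Schwarz inequality on dyadic blocks gives
$$\sum_{\tau\ge t}\sqrt{d_\tau}\le\sum_{i\ge0}\sqrt{2^it\,E_{2^it}}=O(t^{-\beta}).\tag{19}$$

Since $\ell$ is bounded, (8) and (9) give $|\ell|+|\Delta|=O(\sqrt{d_t})$. So every $S_k$ changes by $O(\sqrt{d_t})$ at iteration $t$. By (19), $S_k^t=S_k^*+O(t^{-\beta})$ for some $S_k^*$. We treat the two kinds of users separately.

*Users with $S_k^*>0$.* Eventually $s_k$ is bounded away from zero. Then $\phi_k=O(\sqrt{d_t})$: this follows from (9) when $k$ is not selected, and from $|\phi_k|\le|\Delta|$ when it is. So $I_k$ converges with error $O(t^{-\beta})$, and so do the rate and the price.

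Under (7), such a user eventually pays the fee $s_k$ at every selection. By (9), its new beam is $\mathbf v=a\mathbf w_k+\boldsymbol\Pi\mathbf v$ with $\|\boldsymbol\Pi\mathbf v\|=O(\sqrt{d_t})$. We choose the phase so that $a\ge0$. Then $|\mathbf h_k^H\mathbf v|$ equals both $a\sqrt{S_k}+O(\sqrt{d_t})$ and $\sqrt{S_k}+O(\sqrt{d_t})$, so $a=1+O(\sqrt{d_t})$. When $k$ is not selected, $\mathbf W_k$ changes by at most $|\Delta|$. In all cases $\|\mathbf W_k^{t+1}-\mathbf W_k^t\|=O(\sqrt{d_t})$, and (19) applies.

*Users with $S_k^*=0$.* The rate and the price are at most $S_k^t=O(t^{-\beta})$. Eventually $S_k^t<1/\ln(t+2)$, so under (7) the fee is waived. Proposition 3 then gives $\mathrm{Tr}[\mathbf W_k]\le c_HS_k$ after each late selection of $k$, and scaling by $1-\Delta$ preserves this inequality. Hence $\mathbf W_k^t=O(t^{-\beta})$.

This proves (a), and the convergence in (b) to a point $\mathbf W^*$ of the closed set $\mathcal F_1$. Along the greedy iterations, $r(\mathbf W^t)\to0$ by (13) and (16). Passing to the limit in Proposition 1(a) shows that $\mathbf W^*$ is a KKT point. ■

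## Appendix D: Proof of Theorem 2

We use two published facts about the zero set in $\mathbb R^D$ of a polynomial of degree at most 8.

- It has at most $2^{O(D)}$ connected components [19].
- If a component lies in a ball of radius $\varrho$, any two of its points are joined inside it by a path of length at most $2^{O(D)}\varrho$ [20].

The implied constants are absolute. In particular, they do not depend on the coefficients.

*Lemma 2:* There is $B_n=2^{O(n^2)}$, $B_n\ge1$, such that for every $\eta>0$ the set $\{R(\mathbf W):\mathbf W\in\mathcal F_1,\ g(\mathbf W)\le\eta\}$ is covered by at most $B_n$ intervals of length $B_nL\sqrt\eta$.

*Proof:* Let $\delta=54\sqrt\eta$. Consider real variables $\mathbf x$, $\boldsymbol\xi\in\mathbb R^N$, $\xi_0$, $c_i$, $a_k$, $b_k$ and $\lambda_m$, and abbreviate
$$\mathbf q=\sum_k\alpha_k\big(a_k\nabla T_k(\mathbf x)-b_k\nabla I_k(\mathbf x)\big).$$
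Let $\mathcal Z$ be the solution set of
$$\|\mathbf x_m\|^2=1,\qquad\|\boldsymbol\xi\|^2+\xi_0^2=1,\qquad c_i^2\big(1+f_i(\mathbf x)^2\big)=1,\qquad a_kT_k(\mathbf x)=b_kI_k(\mathbf x)=1,$$
$$2\lambda_m=\langle\mathbf q,\mathbf x_m\rangle,\qquad\mathbf q-2\sum_m\lambda_m\mathbf x_m=\delta\sum_i\xi_ic_i\nabla f_i .$$

On $\mathcal Z$ we have $\mathbf q=\nabla R$, and all variables lie in $[-1,1]$. There are $O(n^2)$ variables. The equations have degree at most 4, so the sum of their squares has degree at most 8, and both facts apply to $\mathcal Z$. By (17) and the Riesz representation theorem, the lift $\mathbf x$ of any $\mathbf W$ with $g(\mathbf W)\le\eta$ extends to a point of $\mathcal Z$.

It remains to bound the oscillation of $R$ on one component of $\mathcal Z$. Each $c_i$ has constant sign there. Put $\psi_i=\mathrm{sign}(c_i)\,\mathrm{arsinh}\,f_i(\mathbf x)$, so that $d\psi_i=c_i\,df_i$. Since $|f_i(\mathbf x)|\le\max\{1,\sqrt\Gamma\}$, we have $\|\boldsymbol\psi\|\le\sqrt NL$.

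Along a rectifiable path in the component, $\langle\mathbf x_m,d\mathbf x\rangle=0$, and hence $dR=\delta\langle\boldsymbol\xi,d\boldsymbol\psi\rangle$. Integration by parts gives
$$\Big|\int dR\Big|=\delta\,\Big|\big[\langle\boldsymbol\xi,\boldsymbol\psi\rangle\big]_{\rm start}^{\rm end}-\int\langle\boldsymbol\psi,d\boldsymbol\xi\rangle\Big|\le\delta\sqrt NL\,(2+\text{length}).$$
The length can be taken to be $2^{O(n^2)}$, and there are $2^{O(n^2)}$ components. ■

For $\eta\in(0,1]$, let $N_\eta=\#\{t:g(\mathbf W^t)>\eta\}$. Since $\sum_td_t\le L$, (13) gives
$$\mathbb EN_\eta\le2nL/\eta.\tag{20}$$

Now let $\eta_i=4^i\eta$, for those $i\ge0$ with $\eta_i\le1$. Consider the greedy iterations with $\eta_i<g(\mathbf W^t)\le4\eta_i$. By (13) and monotonicity, their values $R(\mathbf W^t)$ are more than $\eta_i/(2n)$ apart. By Lemma 2, these values lie in $B_n$ intervals of length $2B_nL\sqrt{\eta_i}$. The number of such iterations is therefore at most
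$$B_n\big(1+4nB_nL/\sqrt{\eta_i}\big)\le5nB_n^2L/\sqrt{\eta_i}.$$
At most $2nL$ greedy iterations have $g>1$. Summing over $i$, at most $12nB_n^2L/\sqrt\eta$ greedy iterations have $g>\eta$.

Given the past, which determines $g(\mathbf W^t)$, iteration $t$ is greedy with probability $1/n$. Hence
$$\mathbb EN_\eta\le12n^2B_n^2L/\sqrt\eta.\tag{21}$$
By (16), $r(\mathbf W^t)>\epsilon$ implies $g(\mathbf W^t)>\epsilon^2/(441n)$. Using this value of $\eta$ in (20) and (21) proves the theorem. Using (18) instead of (16) gives the stated bound for the projected gradient. ■

## Appendix E: Proof of Theorem 3

We first treat $n=3$ and $\epsilon\le1/40$, and prove the bound with 160 in place of 320. Put $\gamma=\Gamma/2$, $\delta=2\epsilon$ and $a=(1-\delta)/5$. The weights are $(a+\delta,\,a,\,3a)$. The nonzero power gains are:

- $\gamma$ from BS 1 to users 1 and 2, and from BS 2 to user 2;
- 1 from BSs 1 and 2 to user 3;
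- 6 from BS 3 to user 3.

The SNR is $\Gamma$. With powers $P_1,P_2,P_3$ and $T_1=1+\gamma P_1$,
$$R=\delta\ln T_1+F(P_1+P_2,P_3),\qquad F(p,P_3)=a\ln(1+\gamma p)+3a\ln\Big(1+\frac{6P_3}{1+p}\Big).$$
For $p\in[1,2]$ we have $\partial_pF(p,1)<a/p-2a/(1+p)\le0$. So $F$ attains its maximum over $[0,2]\times[0,1]$ at some $(p^*,1)$ with $p^*\le1$. Start from $(0,p^*,1)$. Then, for every $t$,
$$\sum_{\tau<t}d_\tau\le\delta\ln T_1^t.\tag{22}$$

We claim that $r\ge\delta$ whenever $x=T_1/\gamma\le1/6$. If $P_2\ge x$, raise $P_1$ and lower $P_2$ by $x$. The first-order gain is $\delta$. If $P_2<x$, raise only $P_1$ by $x$. Then $\partial_pF\ge a/(2x)-3a\ge0$, so the gain is at least $\delta$. Both deviations are allowed in (3), which proves the claim.

Suppose that $r(\mathbf W^t)\le\epsilon$. By the claim, $y=\ln T_1^t>\ln(\Gamma/12)>0$. The quantity $\ln T_1$ starts at 0 and changes only when user 1 is selected, and then by $\ell$. For $\ell>0$ we have $\ell-1+e^{-\ell}\ge\ell^2/(2+\ell)$. As $\alpha_1\ge1/5$, (8) and (9) give $\ell\le10d_\tau+\sqrt{20d_\tau}$. Summing and using (22),
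$$y\le10\delta y+\sqrt{20\,t\,\delta y}.$$
Since $\delta\le1/20$, this gives $t\ge y/(80\delta)=y/(160\epsilon)$.

For $n>3$, take the network built for $2\epsilon$ and halve its weights. Add $n-3$ isolated links of unit gain and total weight $1/2$, starting at full power. The responses of the first three links are unchanged and the residual is halved. ■

## Appendix F: Proof of Proposition 4

Let $h=1/100$ and $G=1/400$, and let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb C^2$. BS 1 serves users 1 and 2 over the channels $\sqrt h\,\mathbf e_1$ and $\sqrt h\,\mathbf e_2$. It reaches users 3 and 4 over $\mathbf e_1+\mathbf e_2$ and $\mathbf e_1-\mathbf e_2$. BSs 2 and 3 serve users 3 and 4, respectively, over $\sqrt G\,\mathbf e_1$ and reach nobody else. Start from $\mathbf W_1=\mathbf W_2=0$, $\mathbf W_3=\mathbf W_4=\mathbf e_1\mathbf e_1^H$ and $\hat\lambda=0$.

Users 3 and 4 never move. If $\mathbf W_i=P_i\mathbf e_i\mathbf e_i^H$ for $i=1,2$, their two prices are equal, so the cost matrices of users 1 and 2 are diagonal and this form is preserved. With $p=P_1+P_2$, either user of BS 1 would respond with the same power $y$. It is the solution, clipped to $[0,1]$, of
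$$f(y)=\hat\lambda+\pi(p),\qquad f(y)=\frac h{1+hy},\qquad\pi(p)=\frac{2G}{(1+p)(1+p+G)}.\tag{23}$$
Since $f\ge1/101>2/401\ge\pi$ and $f$ is strictly decreasing, the only KKT point of this form has $P_1=P_2=1/2$. Its multiplier is $\lambda^*=f(1/2)-\pi(1)>0$.

Condition on the times at which BS 1 is selected. The choices between its two users are then independent fair coins. Observe the state after each update of $\hat\lambda$ and before the coin is tossed, and put $u=p-1$ and $q_i=y-P_i$. Primes denote the next state.

*The equilibrium is never reached.* Suppose that $q_1'=q_2'=u'=0$. Then $y=1/2$ and $\hat\lambda=\hat\lambda'=\lambda^*$. By (23), $u=0$, so the previous state was also the equilibrium. The initial state is not.

*Local dynamics.* Suppose that $(P_1,P_2)\to(1/2,1/2)$. Then $y\to1/2$ and $\hat\lambda\to\lambda^*$, so eventually no clipping occurs. Choosing user $i$ gives $u'=u+q_i$ and $\hat\lambda'=\hat\lambda+\rho u'$. We have $|f'(1/2)|\in(9.9\cdot10^{-5},10^{-4})$ and $|\pi'(1)|>1.2\cdot10^{-3}$. The mean value theorem applied to (23) therefore gives, at all late steps,
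$$q_i'=y'-y=Aq_i-Bu,\qquad q_j'=q_i'+q_j\quad(j\ne i),$$
with step-dependent coefficients $A\ge5$ and $0\le B\le1/4$.

Suppose that the chosen user has $q_i\ne0$ and $|q_i|\ge|u|/4$, and that $q_j$ either has the sign of $q_i$ or satisfies $|q_j|\le|q_i|$. Then $q_1'$ and $q_2'$ have the same sign and modulus at least $3|q_i|\ge|u'|/4$. The same conditions then hold for either choice at every later step, and $\min_i|q_i|$ at least triples each time. This contradicts convergence.

In a state with $\max_i|q_i|\ge|u|/4$, the maximum is positive because the state is not the equilibrium. So the coin triggers this escape with probability at least $1/2$. By the conditional Borel–Cantelli lemma, almost surely on the convergence event we eventually have $\max_i|q_i|<|u|/4$.

From then on, $u$ is nonzero and keeps its sign, and $|y-1/2|=|u+q_1+q_2|/2\le|u|$. By (23) and $|\pi'|>|f'|$, the difference $\hat\lambda-\lambda^*$ has the sign of $u$. So $|\hat\lambda-\lambda^*|$ is positive and nondecreasing, which contradicts $\hat\lambda\to\lambda^*$. The convergence event thus has probability 0. ■
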